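\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\A}{\mathbf A}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Localization Transition of Laplacian Modes in Diluted
Scale-free Networks: An Exactly Solvable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the spectral type of the Laplacian on the infinite cluster
of a bond-diluted tree-like network with independent, exponentially
distributed bond resistances. We assume that the degrees have a finite
moment of some order larger than one. At every bond concentration $p$
above the percolation threshold $p_c$, the spectrum is pure point on a
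nonrandom closed set and purely absolutely continuous on its complement.
Two ordinary differential equations characterize this set exactly. For
degree distributions $p_k=k^{-\gamma}\{c_*+O(1/k)\}$ with any $\gamma>2$,
we prove that all modes below $c\lambda_*$ are extended and all modes
above $C\lambda_*$ are localized, with $c$ and $C$ independent of $p$.
Close to the threshold, $\lambda_*$ is of order
$p^{(\gamma-2)/(3-\gamma)}$ for $2<\gamma<3$, exponentially small in
$1/p$ for $\gamma=3$, of order $(p-p_c)^{(2\gamma-5)/(\gamma-3)}$ for
$3<\gamma<4$, and of order $(p-p_c)^3$ for $\gamma>4$. We do not prove
that there is only one mobility edge between $c\lambda_*$ and
$C\lambda_*$.
\end{abstract}

\maketitle

\section{Introduction}

Networks whose degree distribution decays as $p_k\sim k^{-\gamma}$
respond to the random removal of bonds in a way that depends strongly on
$\gamma$ \cite{AB,NSW}. The percolation exponents are classical for
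$\gamma>4$ and vary with $\gamma$ below this value. For $\gamma\le3$ an
infinite cluster survives at every positive bond concentration \cite{CBH}.

Vibrations, diffusion and relaxation on a network are governed by its
Laplacian $\A$. The density of eigenvalues of $\A$ on sparse random graphs
has been studied by methods of statistical physics
\cite{Stephen,BR,BAHZ,SDM}, and its Lifshitz tails are known rigorously
\cite{KKM,HMT}. Jasch, von Ferber and Blumen \cite{JFB} treated scale-free
networks with $\gamma>3$, at and below the percolation threshold. They
used the bond strength distribution of Broderix {\em et al.} \cite{BAHZ},
\begin{equation}
D(\mu)=\mu^{-2}e^{-1/\mu},\label{D}
\end{equation}
for which the density of eigenvalues follows from an ordinary differential
equation. At a distance $\Delta$ from the threshold they found a crossover
at $\lambda\sim\Delta^{2+\beta}$, where $\beta$ is the exponent of the
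percolation probability.

Above the threshold a question arises which the density of eigenvalues
does not answer: which modes of the infinite cluster propagate? On regular
trees, the theory of this question goes back to Abou-Chacra, Anderson and
Thouless \cite{AAT}. Klein proved the existence of extended states at weak
disorder \cite{Klein}, and Aizenman and Warzel gave nearly complementary
criteria for the two phases \cite{AW}. Aggarwal and Lopatto located the
mobility edges for large degree \cite{AL}, following work on L\'evy
matrices \cite{ABL}. For the adjacency matrix of Poisson and binomial
random trees, extended states exist at large mean degree \cite{ArB}. They
are absent just above the percolation threshold of a regular tree
\cite{BO}, although the averaged spectral measure has an absolutely
continuous part there \cite{BCS}. A cavity and numerical study of
Laplacians on heterogeneous networks is given in Ref.~\cite{Het}. None of
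the rigorous results just mentioned applies to the Laplacian of a
scale-free cluster. For $\gamma\le3$ even the mean branching number, which
enters the usual criteria, is infinite.

Here we show that for the distribution (\ref{D}) the differential equation
of Refs.~\cite{BAHZ,JFB}, supplemented by one linear equation, determines
the whole spectral decomposition of the infinite cluster
(Theorems~\ref{T1} and~\ref{T2}). This requires only a finite moment of
the degrees of some order above one. We then analyze these equations for
$p_k=k^{-\gamma}\{c_*+O(1/k)\}$ with any $\gamma>2$ (Theorem~\ref{T3}).
At every bond concentration above the threshold, the spectrum is purely
absolutely continuous below $c\lambda_*$ and pure point above
$C\lambda_*$, where
\begin{equation}
\lambda_*=\kappa^2\theta .\label{lstar}
\end{equation}
Here $\theta$ is the probability that a branch is infinite, and $1/\kappa$
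is the mean size of a finite branch. The resulting exponents are listed in
Eq.~(\ref{table}). All statements concern the infinite tree which
describes the network locally.

The solution rests on one observation. Under Eq.~(\ref{D}) the bond
resistances are memoryless, so that a real wave forgets its past at each
of its zeros. Its nodal domains therefore form a branching process, and
the spectral type depends on a single number, the mean ratio of the
currents through successive zeros.

\section{Diluted networks with random bond strengths}

Let the degree distribution satisfy $\sum_kk^{1+\eta}p_k<\infty$ for some
$\eta\in(0,1)$, and put $G(s)=\sum_kkp_ks^{k-1}/\langle k\rangle$. Each
bond is kept with probability $p$. In the limit of infinite size, the
cluster of a given vertex is a Galton--Watson tree \cite{NSW}. Its root
has the diluted degree distribution. Every other vertex has a number $\xi$
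of children with generating function
\[
g(s)=G(1-p+ps)=\sum_jg_js^j .
\]
Throughout we assume $1<G'(1)\le\infty$ and $p_c=1/G'(1)<p\le1$. Let $T$
be the tree in which the root $o$ also has offspring law $g$, and set
\[
\theta=\PP(T\text{ is infinite}),\qquad \kappa=1-g'(1-\theta).
\]
Both numbers are positive. The moment assumption makes $\xi^\eta$
uniformly integrable in $p$, and it gives $g'(1-z)\le Cz^{\eta-1}$ for
$0<z\le1$. The letters $c$ and $C$ denote positive constants which may
change from line to line.

The bond strengths $\mu_{xy}$ are independent with density (\ref{D}).
Equivalently, the resistance $r_x$ of the bond from $x$ to its parent
$\bar x$ is exponential with mean one. The Laplacian
\[
(\A f)(x)=\sum_{y\sim x}\mu_{xy}\{f(x)-f(y)\}
\]
is essentially self-adjoint on the finitely supported functions in
$\ell^2$, as on every locally finite graph with unit masses \cite{KL}. Let
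$T_x$ be the subtree rooted at $x$. For $\im z>0$, write $-1/U_x(z)$ for
the diagonal element at $x$ of the resolvent of its Laplacian. Gaussian
elimination gives
\begin{equation}
U_x=z+\sum_{y:\,\bar y=x}W_y,\qquad W_x=\Gamma_xU_x,\qquad
\Gamma_x=\frac1{1-r_xU_x}.\label{rec}
\end{equation}

A {\em fixed point} at $\lambda>0$ is a law $P$ of $W$ on the real line
which is reproduced by Eq.~(\ref{rec}) with $z=\lambda$. Since
$-1/W=r-1/U$, we have for all real $U$ and all $b>0$
\begin{equation}
\PP(|W|>b\mid U)\le 2/b,\qquad \PP(W\ge-b\mid U)\ge e^{-1/b}.\label{tight}
\end{equation}
The first bound defines a compact convex set of laws, so fixed points
exist by Schauder's theorem. We shall not need uniqueness. A fixed point
has no atom except possibly at $0$. As $\lambda\ne0$, it follows that
$U\ne0$ almost surely, and hence that $P$ has a density.

Given $P$, Kolmogorov's theorem provides real marks $U_x$ on $T$ which
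obey Eq.~(\ref{rec}) \cite{AlB}. The marked subtrees of the children of a
vertex are independent copies of the marked tree, and they are independent
of the bonds above them. Choose $f(o)>0$ and put
\[
f(x)=\Gamma_xf(\bar x),\qquad j_x=U_xf(x).
\]
For $x\neq o$ the quantity $j_x=W_xf(\bar x)=\{f(x)-f(\bar x)\}/r_x$ is
the current in the bond above $x$. Equation~(\ref{rec}) becomes
\begin{equation}
j_x=\lambda f(x)+\sum_{y:\,\bar y=x}j_y,\qquad\text{that is,}\qquad
(\A-\lambda)f=-j_o\delta_o .\label{flux}
\end{equation}

We call $x\ne o$ {\em nodal} if $f$ changes sign on the bond above $x$,
which means $r_xU_x>1$. This event has probability
$\nu=\E[e^{-1/U};U>0]$. By Eq.~(\ref{tight}),
\begin{equation}
\PP\big(U_o\ge\lambda/2\ \big|\ \xi\text{ and the marked subtrees of the
children}\big)\ge e^{-2\xi^2/\lambda}.\label{pos}
\end{equation}
Thus $\nu$ is bounded below, uniformly in $p$ and $P$, when $\lambda$ is
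bounded away from $0$. Given that $x$ is nodal, $-1/W_x=r_x-1/U_x$ is
again exponential. Hence $P$ dominates $\nu$ times the law of $-1/r$,
whose density decays as $W^{-2}$. The characteristic function
$\phi(t)=\E e^{itW}$ therefore satisfies
\begin{equation}
|\phi(t)|\le1-c\nu\min(t,1),\qquad t>0.\label{phibound}
\end{equation}

\section{Derivation of the localization criterion}

\subsection{The branching process of nodes}

We shall sum over the vertices $x$ of a given generation by following the
path from $x$ to the root. In the expectation of such a sum (the
many-to-one formula), each ancestor adds to $W$ an independent term $V$
distributed according to
\[
\Pi=\sum_{j\ge1}jg_j\,\delta_\lambda*P^{*(j-1)} .
\]
The total mass $g'(1)$ of $\Pi$ may be infinite.

A path between two successive zeros of $f$ is described by a number
$\tau\ge1$ of vertices and by data $r_0,V_1,r_1,\dots,r_{\tau-1},V_\tau$.
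Starting from $W_0=-1/r_0$ and $f_1=r_0$, set
\[
U_i=W_{i-1}+V_i,\qquad W_i=\frac{U_i}{1-r_iU_i},\qquad
f_{i+1}=(1-r_iU_i)f_i .
\]
We require $r_iU_i<1$ for $1\le i<\tau$, and $U_\tau>0$. The next zero
then lies at the resistance $r_\tau=1/U_\tau$ from the last vertex. The
modulus of the ratio of the currents at the lower and upper zeros is
$R=1/(f_\tau U_\tau)$. Let $\QQ$ be the measure
\[
e^{-(r_0+\dots+r_\tau)}\,dr_0\cdots dr_{\tau-1}\,
\Pi(dV_1)\cdots\Pi(dV_\tau)
\]
on such paths, summed over $\tau$, and define
\[
M=\QQ[R]\in(0,\infty].
\]
Let $\mathcal L$ be the set of all $\lambda>0$ at which some fixed point
has $M\le1$, and let $\mathcal E=(0,\infty)\setminus\mathcal L$.

\begin{theorem}\label{T1}
Let $\sum_kk^{1+\eta}p_k<\infty$ and $p>p_c$, and let the bond strengths
have density (\ref{D}). Then $\mathcal E$ is open. Almost surely on the
event that the cluster is infinite, the spectrum of $\A$ is $[0,\infty)$.
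It is pure point on $\mathcal L$ and purely absolutely continuous on
$\mathcal E$. In particular there is no singular continuous spectrum.
\end{theorem}

The condition $M\le1$ is a form of the criterion of Refs.~\cite{AAT,AW}
which remains meaningful for $g'(1)=\infty$ and includes the marginal
case. As in those works, a symmetry is essential. When the other data are
fixed, $r_0\mapsto r_\tau$ is a M\"obius map with $|dr_\tau/dr_0|=R^2$.
Reversing the path exchanges $r_0$ and $r_\tau$ and inverts $R$.
Consequently, for $F\ge0$,
\begin{equation}
\QQ[R\,F(\tau,R)]=\QQ[R\,F(\tau,1/R)].\label{sym}
\end{equation}

Let $\mathsf K(U,dW)$ be the law of $W=\Gamma U$ on the event $rU<1$,
weighted by $\Gamma$. Put
\[
\mathsf T\varphi(U)=\iint\mathsf K(U,dW)\Pi(dV)\varphi(W+V),\qquad
h(U)=\frac{e^{-1/U}}{U}1_{U>0},\qquad
\omega_0(dW)=\frac{e^{1/W}}{|W|}1_{W<0}\,dW .
\]
Then $\QQ[R;\tau=n]=\int\mathsf T^{n-1}h\,d(\omega_0*\Pi)$.

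\begin{lemma}\label{Lker}
The number $N=\int(1+|V|)^{\eta-1}\Pi(dV)$ is finite. With $C$ depending
only on $\eta$, one has $\mathsf T^nh\le C(CN)^n$ and
$\QQ[R;\tau=n]\le(CN)^n$. Moreover $N\to0$ as $\lambda\to\infty$,
uniformly in $p$ and $P$.
\end{lemma}

\begin{proof}
Esseen's inequality \cite{Petrov} bounds the mass which $P^{*j}$ gives to
an interval of length $L\ge1$ by $CL\int_0^{1/L}|\phi|^j$. By
Eq.~(\ref{phibound}) this is at most $CL/(\nu j)$. The $j$th term of $N$
is therefore at most $C\nu^{\eta-1}j^\eta g_j$. Each term tends to zero as
$\lambda\to\infty$, by Eq.~(\ref{tight}). This proves the claims on $N$.

The density of $\mathsf K(U,\cdot)$ is $e^{-r}/|UW|$ on its support, where
$r=1/U-1/W$. If $|U|\ge1$, then $r\ge1/|W|-1$. If $|U|<1$ and $\Gamma>2$,
then $U>0$, $r>1/(2U)$ and $W>2U$. In both cases the density is at most
$C(1+|U|)^{-1}(1+|W|)^{-1}$. The remaining part, with $|U|<1$ and
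$\Gamma\le2$, has mass at most $2$ and lies in $[-2,2]$. Since
\[
\int\frac{dW}{(1+|W|)(1+|W+V|)}\le C(1+|V|)^{\eta-1},
\]
the function $\varphi_0=(1+|U|)^{-1}$ obeys
$\mathsf T\varphi_0\le CN\varphi_0$ and
$\int\varphi_0\,d(\omega_0*\Pi)\le CN$. Finally, $h\le C\varphi_0$.
\end{proof}

Let $\PP_*$ be the law of the marked tree, weighted by
$\nu^{-1}e^{-1/U_o}1_{U_o>0}$. It is the law of a subtree below a zero.
Under $\PP_*$ we normalize $f$ by $j_o=1$. The {\em rank} of a nodal
vertex is the number of nodal vertices on its path to $o$, itself
included. We write $|x|$ for the generation of $x$.

\begin{lemma}\label{Lreg}
Condition on the event that finitely many given vertices, none an ancestor
of another, are present and nodal. Under $\PP_*$ their marked subtrees are
then independent with law $\PP_*$. They are independent of the currents at
the given vertices and of the tree, the marks $U$ and the currents outside
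these subtrees. Furthermore, for $F\ge0$,
\begin{equation}
\E_*\sum_{x\ \text{of rank }1}F(|x|,|j_x|)=\QQ[F(\tau,R)].\label{m21}
\end{equation}
\end{lemma}

\begin{proof}
Given $T_x$, the vertex $x$ is nodal with probability
$e^{-1/U_x}1_{U_x>0}$. On this event $-1/W_x$ is exponential, whatever
$T_x$ is. All the outside quantities, including the weight that defines
$\PP_*$, depend on $T_x$ only through $W_x$. This proves the independence.
In the many-to-one formula for Eq.~(\ref{m21}), the lowest bond
contributes $\nu e^{-r_0}dr_0$ and the root contributes
$\nu^{-1}e^{-r_\tau}$. The product is the measure $\QQ$.
\end{proof}

\subsection{Localized and extended modes}

\begin{lemma}\label{Lloc}
If a fixed point has $M\le1$, then $f\in\ell^2(T)$ almost surely.
\end{lemma}

\begin{proof}
We first work under $\PP_*$. Let $\Omega$ be the set of vertices whose
path to $o$ contains no nodal vertex, and let $S=\sum_{x\in\Omega}f(x)$.
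We claim that $\E_*S<\infty$. Summing Eq.~(\ref{flux}) gives, for $n\ge1$,
\[
\lambda\sum_{x\in\Omega,\,|x|<n}f(x)
=1+\sum_{x\text{ of rank }1,\,|x|\le n}|j_x|
-\sum_{x\in\Omega,\,|x|=n}U_xf(x).
\]
Fix $K>0$. On the event $U_x<-1/K$, the variable $-1/W_x$ is positive with
density at most $e^Ke^{-r}$. On the event that $x$ is nodal its density is
$\nu e^{-r}$. By the many-to-one formula, the vertices with $U_x<-1/K$
therefore contribute at most $e^KM/\nu$ to the mean of the last term.
Writing $s_n=\E_*\sum_{x\in\Omega,|x|=n}f(x)$, we obtain
\[
\lambda\sum_{i<n}s_i\le1+M+e^KM/\nu+s_n/K .
\]
If $\sum s_i$ diverged, its partial sums would eventually grow by a factor
of at least $1+\lambda K/2$ per step, for every $K$. This is impossible,
because $\nu s_n=\E\,\mathsf T^nh(U)\le C(CN)^n$. The claim follows.

For nodal $x$, let $S_x$ be the variable $S$ of the subtree $T_x$. Then
$\sum f^2\le S^2+\sum_{x\text{ nodal}}(j_xS_x)^2$. Let $Z_k$ be the random
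walk with step law $\QQ[R;-\log R\in\cdot\,]$, killed with probability
$1-M$ at each step. The steps are not all zero, since
$R=1/(V_1r_0-1)$ for $\tau=1$. By Lemma~\ref{Lreg}, the mean of a sum over
the vertices of rank $k$ is an expectation for this walk, with weight
$e^{Z_k}$ and with $|j_x|$ replaced by $e^{-Z_k}$. Stopping the walk when
it first falls below $-b$ gives
\[
\PP_*\big(|j_x|>e^b\text{ for some nodal }x\big)\le e^{-b}.
\]

Let $\mathcal G_b$ be the occupation measure of the walk before that time.
Split a path at its first minimum. This writes $\mathcal G_b$ as the
convolution of the renewal measure of the strict descending ladder
heights, restricted to $[-b,0]$, with that of the weak ascending ladder
heights \cite{Feller}. Hence $\mathcal G_b([z,z+1])\le C_b$ for all $z$,
and
\[
\E_*\Big[\sum_{x\text{ nodal}}\min(1,|j_x|S_x)^2;\
\sup_{x\text{ nodal}}|j_x|\le e^b\Big]
\le\E_*\!\int\mathcal G_b(dz)\,e^z\min(1,e^{-z}S)^2\le C_b\,\E_*S .
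\]
Letting $b\to\infty$, we find $f\in\ell^2$ almost surely under $\PP_*$. By
Eq.~(\ref{pos}), the same holds under $\PP$ for the subtrees of the
children of $o$. These are copies of $T$.
\end{proof}

For almost every $\lambda$, the limits $U_x(\lambda+i0)$ and
$W_x(\lambda+i0)$ almost surely exist and are finite and nonzero, because
these functions map the upper half-plane into itself. We call such
$\lambda$ {\em regular}. The next proof uses an embedded branching
process, as in the theory of branching random walks \cite{Biggins}.

\begin{lemma}\label{Lext}
If $\lambda\in\mathcal E$ is regular, then $\im U_o(\lambda+i0)>0$ almost
surely on the event that $T$ is infinite.
\end{lemma}

\begin{proof}
At $z=\lambda+i\varepsilon$, Eq.~(\ref{rec}) gives
\begin{equation}
\im U_x=\varepsilon+\sum_{y:\,\bar y=x}|\Gamma_y|^2\im U_y.\label{imag}
\end{equation}
Thus the probability that $U_o(\lambda+i0)$ is real solves $g(s)=s$, so it
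is $1-\theta$ or $1$. On finite trees the limit is real. It therefore
suffices to exclude the value $1$. In that case the boundary values are
real marks belonging to a fixed point, and $M>1$ because
$\lambda\in\mathcal E$.

Choose $d_\varepsilon>0$ with
$\PP(\im U_o>d_\varepsilon)\le\theta/2\le\PP(\im U_o\ge d_\varepsilon)$.
Along a sequence $\varepsilon\to0$, the variables $\im U_x/d_\varepsilon$
converge in law to variables $J_x\in[0,\infty]$, jointly with the marked
tree, and $\varepsilon/d_\varepsilon\to d\in[0,\infty]$. The independence
of the subtrees is preserved, so Lemma~\ref{Lreg} applies to subtrees
carrying the additional marks $J$. We have
\[
J_x=d+\sum_{y:\,\bar y=x}\Gamma_y^2J_y,\qquad
\PP(J_o>1)\le\theta/2\le\PP(J_o\ge1).
\]
Hence $d<\infty$, and $\PP(J_o<\infty)$ is a solution of $g(s)=s$ larger
than $1-\theta$. So $J_o<\infty$ almost surely. By Eq.~(\ref{pos}),
$\PP_*(J_o>0)>0$. Put $J^*_x=J_x/U_x^2$. Iteration gives, under $\PP_*$,
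\begin{equation}
J_o^*\ge\sum_{x\in X}j_x^2J_x^*\label{Jineq}
\end{equation}
for every finite set $X$ in which no vertex is an ancestor of another.

Choose $K$ with $M_K=\QQ[R;\tau\le K,|\log R|\le K]>1$. Call a vertex $x$
of rank $k$ a {\em successor} of $o$ if $|j_x|\ge1$ and each of the $k$
steps from zero to zero obeys these two restrictions. There are finitely
many successors. By Eqs.~(\ref{m21}) and~(\ref{sym}), their mean number is
$M_K^k\,\E[e^{Z_k};Z_k\le0]$, where $Z_k$ is now a symmetric random walk
with steps bounded by $K$. By Chebyshev's inequality this is at least
$\frac38M_K^ke^{-2K\sqrt k}$, which exceeds $1$ for large $k$.

Fix such a $k$. By Lemma~\ref{Lreg}, the iterated successors form a
supercritical Galton--Watson process. With positive probability its
generation sizes tend to infinity. The members of a generation have
$|j_x|\ge1$, and their $J_x^*$ are independent copies of $J^*_o$. Then
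Eq.~(\ref{Jineq}) gives $\PP_*(J_o=\infty)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\lambda_n\in\mathcal L$ converge to $\lambda>0$. By
Eq.~(\ref{tight}), the corresponding fixed points have a weak limit point,
which is a fixed point at $\lambda$. The number $M$ is a sum of
expectations of nonnegative lower semicontinuous functions of finitely
many independent variables. Fatou's lemma gives $M\le1$ in the limit, so
$\mathcal E$ is open.

For a bond $e=\{x,y\}$ put $b_e=\delta_x-\delta_y$, and write
$\A=\A_e+\mu_eb_eb_e^*$ and $F(z)=\langle b_e,(\A_e-z)^{-1}b_e\rangle$.
We use the theory of rank-one perturbations \cite{SW,Simon}, in the manner
of Ref.~\cite{JL}. It states the following about the spectral measure of
$b_e$ for $\A$. This measure is absolutely continuous on the set where
$F(\lambda+i0)$ is finite with positive imaginary part. It is pure point
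on the set where $\im F(\lambda+i\varepsilon)=O(\varepsilon)$. For almost
every $\mu_e$, it gives no weight to a given Lebesgue null set.

For $\lambda\in\mathcal L$, Lemma~\ref{Lloc}, Eq.~(\ref{flux}) and
essential self-adjointness show that on $T$ the vector $\delta_o$ lies in
the range of $\A-\lambda$. Thus
$\|(\A-\lambda-i\varepsilon)^{-1}\delta_o\|$ is bounded. If $\lambda$ is
also regular, this gives $\im U_x(\lambda+i\varepsilon)=O(\varepsilon)$
for every nonroot vertex $x$ of the cluster. Now $F$ is built from $z$ and
finitely many such $U_x(z)$ by sums and real M\"obius maps, and all
intermediate functions have finite nonzero limits at almost every
$\lambda$. So $\im F=O(\varepsilon)$ almost everywhere on $\mathcal L$. If
the cluster is infinite, one of these subtrees $T_x$ is infinite.
Lemma~\ref{Lext} then gives $\im F(\lambda+i0)>0$ almost everywhere on
$\mathcal E$.

Since $\mu_e$ has a density and is independent of $\A_e$, the spectral
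measure of each $b_e$ has the asserted type. The vectors $b_e$ span a
dense subspace, because a function orthogonal to all of them is constant.

Finally, an infinite cluster has infinitely many bonds whose end points
have degree below a fixed bound. Almost surely, some of them have strength
arbitrarily close to $\lambda/2$ and adjacent strengths arbitrarily close
to $0$. Their vectors $b_e$ are approximate eigenvectors, so the spectrum
is $[0,\infty)$.
\end{proof}

\section{Differential equations for the criterion}

Let $\varphi$ be a Schwartz function. Along $W=U/(1-rU)$, the function
$\varphi(W)$ is smooth in $r$ with derivative $W^2\varphi'(W)$. An
integration by parts gives $\E[\varphi(W)-W^2\varphi'(W)]=\E\varphi(U)$.
After a Fourier transformation, the characteristic function of a fixed
point is seen to obey
\begin{equation}
t\phi''=i\{\phi-e^{it\lambda}g(\phi)\},\qquad t>0.\label{ode}
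\end{equation}
With $x=-it\lambda$ this reads
$\phi+\lambda x\partial_x^2\phi=e^{-x}g(\phi)$, which is the equation of
Refs.~\cite{BAHZ,JFB}. The same mechanism yields a differential equation
in one-dimensional models with Poisson disorder \cite{FL}.

Conversely, suppose that a characteristic function solves Eq.~(\ref{ode}).
Its difference $d$ from its image under Eq.~(\ref{rec}) is bounded and
obeys
\begin{equation}
td''=id,\qquad d(0)=0.\label{hom}
\end{equation}
The solutions of Eq.~(\ref{hom}) are the multiples of
$\sqrt t\,I_1(2\sqrt{it})$, which grows faster than any power. So $d=0$,
and the function belongs to a fixed point.

The Fourier transform of $\Pi$ is $Q(t)=e^{it\lambda}g'(\phi(t))$. By
Eq.~(\ref{phibound}), the partial sums of the series for $Q$ are bounded
by $C\min(t,1)^{\eta-1}$. Also $|Q|\to g_1<1$ as $t\to\infty$. The second
equation that we need is
\begin{equation}
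(tw')'=i(1-\zeta Q)w,\qquad t>0,\label{bessel}
\end{equation}
with a parameter $0<\zeta\le1$. For any coefficient with
$|a(t)|\le Ct^{\eta-1}$ near $0$, the solutions of $(tw')'=iaw$ are those
of the Volterra equations
\begin{equation}
w(t)=-B_1\log t+B_0+i\int_0^t\log(t/t')\,a(t')w(t')\,dt' .\label{volt}
\end{equation}
They are $O(1+|\log t|)$ on bounded intervals. They depend continuously on
$B_0$ and $B_1$, and on $a$ under pointwise convergence with a common
bound of this form.

\begin{theorem}\label{T2}
Under the assumptions of Theorem~\ref{T1}, let $\phi$ be a characteristic
function which solves Eq.~(\ref{ode}). For $0<\zeta\le1$,
Eq.~(\ref{bessel}) has, up to a factor, exactly one nonzero solution that
is bounded at infinity. Write it as $w=-B_1\log t+B_0+o(1)$ for $t\to0$.
Then
\begin{equation}
\im(\overline{B_1}B_0)=-\int_0^\infty\re(1-\zeta Q)\,|w|^2\,dt ,
\label{current}
\end{equation}
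and $M\le1$ if and only if this number is negative for all
$\zeta\in(0,1)$.
\end{theorem}

The proof uses two lemmas, both of which are needed again later.

\begin{lemma}\label{Ldec}
For every $c_0>0$ there is $\delta>0$ with the following property. Let
$v''=bv$ on $[K,\infty)$, where $K\ge1/\delta$, $|b|\le\delta$ and
$\im b(s)\ge c_0/s$. If $v=O(\sqrt s)$, then
\[
|v(s)|+|v'(s)|\le C(K/s)^5\,\|v\|_{L^2(K,2K)},\qquad s\ge K.
\]
\end{lemma}

\begin{proof}
Let $E_j$ be the integral of $|v|^2$ over $[L,2L]$, where $L=2^jK$. For
$j\ge1$ take a cutoff $\psi$ which equals $1$ there, is supported in
$[L/2,4L]$ and has $|\psi'|\le2/L$. Multiply the equation by
$\psi^2\bar v$ and integrate. The real and imaginary parts give
\[
\|\psi v'\|\le\sqrt\delta\,\|\psi v\|+2\|\psi'v\|,\qquad
\frac{c_0E_j}{2L}\le2\|\psi'v\|\,\|\psi v'\| .
\]
For small $\delta$ it follows that $E_j\le2^{-11}(E_{j-1}+E_{j+1})$. If
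$E_{j+1}>E_{j-1}$ for some $j$, this inequality forces growth by a factor
$2^{10}$ at every later step. That contradicts $E_j=O(4^j)$. Hence
$E_j\le2^{-10}E_{j-1}$ for all $j\ge1$. The pointwise bound follows
because $b$ is bounded.
\end{proof}

We apply this lemma to $(sw')'=iaw$ through $v=\sqrt s\,w$, for which
$b=ia/s-1/(4s^2)$. Put $M_\zeta=\QQ[\zeta^\tau R]$.

\begin{lemma}\label{Lft}
If $M_\zeta<\infty$, then Eq.~(\ref{bessel}) has a solution which is
bounded at infinity, is the Fourier transform of a positive measure, and
has
\[
B_1=1+M_\zeta,\qquad \im B_0=\tfrac\pi2(M_\zeta-1).
\]
\end{lemma}

\begin{proof}
We absorb $\zeta$ into $\Pi$ and write $M$ for $M_\zeta$. Let $\omega$ and
$\sigma$ be the minimal solutions of $\omega=\omega_0+\sigma\mathsf K$ and
$\sigma=\omega*\Pi$. Then $\int h\,d\sigma=M$ and
$\int\mathsf Th\,d\sigma\le M$.

We have $h+\mathsf Th\ge c/(1+|U|)$. For $U\ge\lambda/16$ this holds for
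$h$ alone. For $U<\lambda/16$, take $r\in[4/\lambda,8/\lambda]$. Then
$\Gamma\ge c/(1+|U|)$ and $|W|\le\lambda/4$, and by Eq.~(\ref{tight}) the
measure $\Pi$ charges some interval $[\lambda/2,K]$. We conclude that
$\int(1+|U|)^{-1}d\sigma<\infty$. The bound on $\mathsf K$ in the proof of
Lemma~\ref{Lker} then gives $\omega([-1,1])<\infty$.

Put $x=-1/W$ and $x'=-1/U$. Then $\omega(dW)=\varpi(x)\,dW/|W|$, with
\[
e^x\varpi(x)=1_{x>0}+\int1_{\{x'<x,\ xx'>0\}}\,e^{x'}\,
\frac{\sigma(dU)}{|U|}.
\]
The right side is increasing and bounded on $[-1,0)$ and on $(0,1]$, and
$\varpi(0-)=M$, $\varpi(0+)=1$. So the density of $\omega$ is $1/|W|$
times a function of bounded variation on $|W|\ge1$, with limits $M$ at
$+\infty$ and $1$ at $-\infty$. By Dirichlet's test,
\[
w(t)=\lim_{L\to\infty}\int_{-L}^Le^{itW}\omega(dW)
\]
exists for $t\ne0$, and the truncated integrals are bounded by
$C\{1+\log^+(1/|t|)\}$. As $t\downarrow0$ we obtain
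$w\sim-(1+M)\log t$ and $\im w\to\frac\pi2(M-1)$.

Along a bond,
$\frac{d}{dr}\{\Gamma\varphi(W)\}=\Gamma\,W\,(W\varphi)'$. For Schwartz
functions there are no boundary terms at the zeros, where $|W|=\infty$.
Integration by parts in $r$ therefore gives
$\int\{\varphi-W(W\varphi)'\}\,d\omega=\int\varphi\,d\sigma$. The Fourier
transform of $\sigma$ is $Qw$, by dominated convergence. Hence
$w+i(tw')'=Qw$, which is Eq.~(\ref{bessel}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Choose $K$ with $\sup_{t\ge K}|Q|<1$. The form
$\int_K^\infty\{t|w'|^2+i(1-\zeta Q)|w|^2\}$ is coercive in modulus for
$\zeta$ in a complex neighborhood of $[0,1]$. The Lax--Milgram lemma gives
a bounded solution on $[K,\infty)$ with $w(K)=1$, analytic in $\zeta$. By
Eq.~(\ref{volt}), its coefficients $B_0$ and $B_1$ are analytic too.

By Lemma~\ref{Ldec}, bounded solutions decay rapidly. Any two of them
therefore have Wronskian zero, which proves uniqueness. The function
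$I=\im(t\bar ww')$ has derivative $\re(1-\zeta Q)|w|^2$. It tends to
$\im(\overline{B_1}B_0)$ at $0$ and to $0$ at infinity. This proves
Eq.~(\ref{current}).

By Lemma~\ref{Lft},
\begin{equation}
\im\frac{B_0}{B_1}=\frac\pi2\,\frac{M_\zeta-1}{M_\zeta+1}
\qquad\text{whenever }M_\zeta<\infty.\label{ratio}
\end{equation}
If $M\le1$, this is negative for all $\zeta<1$. Suppose that $M>1$. By
Lemma~\ref{Lker}, $\zeta_0=\sup\{\zeta:M_\zeta\le1\}$ lies in $(0,1)$, and
$M_{\zeta_0}\le1$ by monotone convergence. Equation~(\ref{ratio})
continues $M_\zeta$ analytically across $\zeta_0$. But $M_\zeta$ is a
power series with nonnegative coefficients, so by Pringsheim's theorem it
converges beyond $\zeta_0$. Hence $M_{\zeta_0}=1$, and
$\im(\overline{B_1}B_0)=0$ at $\zeta_0$.
\end{proof}

\section{Scale-free networks above their percolation threshold}

From now on we assume either
\begin{equation}
p_k=k^{-\gamma}\{c_*+O(1/k)\},\quad c_*>0,\quad 2<\gamma\le4,
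\qquad\text{or}\qquad\sum_kk^3p_k<\infty.\label{SF}
\end{equation}
We refer to the second case as $\gamma>4$. Put $\alpha=\min(\gamma-2,2)$
and fix $0<\eta<\min(\alpha,1)$. The constants in Lemmas~\ref{Lg}
and~\ref{Lapr} depend only on the undiluted degree distribution and on
$\eta$.

\subsection{The generating function}

For $\theta\le u\le1$ set
\[
\kappa_u=1-g'(1-u),\qquad F_u(y)=\frac{1-g'(1-uy)}{\kappa_u}.
\]
Thus $\kappa_\theta=\kappa$, and $\kappa_u$ increases with $u$. The
arguments of $g'$ range over the closed unit disc, without the point $1$.

\begin{lemma}\label{Lg}
(a) For $\theta\le u\le1$,
\[
|1-g'(1-z)|\le C\kappa_u\,(1+|z|/u)+C\kappa\,|\theta/z|^{1-\eta}.
\]
(b) Along every convergent sequence of values of $p$, the function
$F_\theta$ converges, locally uniformly in $y\ne0$, to a continuous
function. There is $c>0$ such that $F_\theta(1-c)\ge1/2$, and
$-\re F_\theta(y)\ge c\{1+|F_\theta(y)|\}$ for $|y|\le c$.

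(c) If $\lambda\to0$ and $\lambda/\lambda_*\to\infty$, then
$u\kappa_u^2=\lambda$ has a solution with $u\to0$ and
$u/\theta\to\infty$. For $\gamma>3$ one has $F_u(y)\to y^{\alpha-1}$
uniformly on bounded sets. For $\gamma\le3$ one has $F_u(y)\to1$ locally
uniformly in $y\ne0$.
\end{lemma}

\begin{proof}
Subtract from $G'$ the binomial or logarithmic series with the same
leading coefficients. The remainder is continuous on the closed disc, and
continuously differentiable if $\gamma>3$. As $z\to0$ we thus have, with
some $b>0$,
\[
G'(1-z)=\begin{cases}bz^{\alpha-1}+O(1),&\gamma<3,\\
-b\log z+b'+o(1),&\gamma=3,\\ G'(1)-H(z),&\gamma>3.\end{cases}
\]
Here $H(z)\sim bz^{\alpha-1}$, except that $H(z)\sim-bz\log z$ for
$\gamma=4$. For $\gamma=3$ one has $b=c_*/\langle k\rangle$.

If $p$ stays away from $p_c$, then $\theta$ and $\kappa$ are continuous
and bounded below. As $z\to0$, the function $1-g'(1-z)$ tends to a
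negative number, or to infinity within a sector of opening less than $\pi$
about the negative axis. This gives (a) and (b) for such $p$.

Now let $p\downarrow p_c$, so that $\theta\to0$. The equation for $\theta$
is $\int_0^\theta\{1-g'(1-z)\}dz=0$. We insert the expansions.

For $\gamma<3$ we find $bp^\alpha\theta^{\alpha-1}\to\alpha$. Uniformly in
$z$,
\begin{equation}
g'(1-z)=\alpha\,(z/\theta)^{\alpha-1}\{1+o(1)\},\qquad
\kappa\to1-\alpha .\label{g1}
\end{equation}

For $\gamma=3$ we find $\theta\asymp p^{-1}e^{-1/(bp)}$, where $\asymp$
denotes equality up to constant factors. Uniformly in $z$,
\begin{equation}
1-g'(1-z)=pb\,\{1+\log(z/\theta)+o(1)\},\qquad\kappa\sim pb .\label{g2}
\end{equation}

For $\gamma>3$ put $\Delta=1-p/p_c<0$. As $x\downarrow0$ we have
$H(xy)/H(x)\to y^{\alpha-1}$, uniformly on bounded sets. Hence
\begin{equation}
1-g'(1-z)=\Delta+pH(pz),\qquad pH(p\theta)\sim\alpha|\Delta|,\qquad
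\kappa\sim(\alpha-1)|\Delta| .\label{g3}
\end{equation}
In particular $\kappa_u\asymp H(pu)$ for $u\ge\theta$. Also
$|H(z)|\le CH(x)(1+|z|/x)$ for $0<x\le1$, by the expansion of $H$ and its
concavity on $[0,1]$.

Statements (a) to (c) follow by substitution into
Eqs.~(\ref{g1})--(\ref{g3}). The limit of $F_\theta$ is
$(\alpha y^{\alpha-1}-1)/(\alpha-1)$, or $1+\log y$ if $\alpha=1$. Note
that the hypothesis of (c) forces $\lambda_*\to0$, and so
$p\downarrow p_c$.
\end{proof}

\subsection{Scaling form of the equations}

We separate finite and infinite trees by writing
$\phi=\phi_{\rm f}+\theta\Phi$. Here
$\phi_{\rm f}=\E[e^{itW};T\text{ finite}]$, and $\Phi$ is the
characteristic function of $W$ given that $T$ is infinite. The function
$\phi_{\rm f}$ also solves Eq.~(\ref{ode}), by the same derivation.
Subtraction gives
\[
t\Phi''=i(1-\tilde Q)\Phi,\qquad
\tilde Q=e^{it\lambda}\int_0^1g'(\phi_{\rm f}+v\theta\Phi)\,dv .
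\]
We have $|\tilde Q|\le\int_0^1g'(1-\theta+v\theta|\Phi|)\,dv$. This bound
is convex in $|\Phi|$, and it equals $1-\kappa$ at $0$ and $1$ at $1$.
Using also Lemma~\ref{Lg}(b), we obtain
\begin{equation}
|\tilde Q|\le1-\kappa(1-|\Phi|),\qquad\text{and}\qquad
|Q|\le1-\kappa/2\quad\text{wherever }|\Phi|\le c.\label{diss}
\end{equation}

\begin{lemma}\label{Lapr}
One has $|1-\theta-\phi_{\rm f}|\le4\lambda/\kappa^2+2t\lambda/\kappa$. If
$\theta\le u\le1$ and $\lambda\le u\kappa_u^2$, then
\[
|1-\phi_{\rm f}|\le6u+2t\lambda/\kappa_u,\qquad
|1-\tilde Q|\le C(\kappa_u+t\lambda/u).
\]
The last bound holds for $Q$ as well, wherever $|\Phi|\le1/2$.
\end{lemma}

\begin{proof}
Let $T$ be finite, and let $\mathbf G$ be its Green matrix when the upper
end of the bond above the root is grounded. By Eq.~(\ref{flux}),
$W=\lambda\langle1,(1-\lambda\mathbf G)^{-1}1\rangle$. So
$|W|\le2\lambda|T|$ if $\lambda\operatorname{tr}\mathbf G\le1/2$. In all
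cases, therefore,
\[
|1-e^{itW}|\le4\lambda\operatorname{tr}\mathbf G+2t\lambda|T| .
\]
The trace is the sum of the resistances from the vertices to the ground.

For $u<1$, weight each finite tree by $\rho^{|T|}$, where
$\rho=(1-u)/g(1-u)\le1$. The total weight is the smallest root of
$s=\rho g(s)$, which is $1-u$. After normalization, the weighted law is a
Galton--Watson law with mean $\rho g'(1-u)\le1-\kappa_u$. The weighted
means of $|T|$ and $\operatorname{tr}\mathbf G$ are thus at most
$1/\kappa_u$ and $1/\kappa_u^2$. The choice $u=\theta$, for which
$\rho=1$, gives the first bound. The second follows because the omitted
weight is $u$. Both bounds are trivial if $u=1$.

The points $z=1-\phi_{\rm f}-v\theta\Phi$ satisfy
$\theta(1-v|\Phi|)\le|z|\le7u+2t\lambda/\kappa_u$. Lemma~\ref{Lg}(a) now
gives the bounds on $\tilde Q$ and $Q$.
\end{proof}

We consider sequences of triples $(p,\lambda,P)$. We suppress the index,
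pass freely to subsequences, and mark limits by the subscript $\infty$.
Constants are uniform along the sequence. Put
\[
s=\kappa_ut,\qquad \ell=\frac{\lambda}{u\kappa_u^2},\qquad
y=\frac{1-\phi}{u},\qquad a=\frac{1-Q}{\kappa_u},\qquad
\tilde a=\frac{1-\tilde Q}{\kappa_u}.
\]
Two choices of $u$ occur. In the {\em low-frequency case}, $u=\theta$ and
$\ell\to0$. In the {\em high-frequency case}, $u$ is as in
Lemma~\ref{Lg}(c) and $\ell=1$. In both cases $\ell u\to0$. Primes now
denote derivatives in $s$. Since $t\lambda=s\ell u\kappa_u$, the equations
become
\begin{equation}
sy''=i\int_0^yF_u+i\,\frac{e^{it\lambda}-1}{u\kappa_u}\,g(\phi),\qquad
s\Phi''=i\tilde a\Phi,\qquad a=e^{it\lambda}F_u(y)+O(s\ell u).
\label{scaled}
\end{equation}

On each interval $(0,K]$ the function $y$ is bounded, by
Lemma~\ref{Lapr}, and $|sy''|\le C(|y|^\eta+s)$, by Lemma~\ref{Lg}(a).
Since $y(0)=0$, we obtain successively $|y'|\le C(1+|\log s|)$,
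$|y|\le C\sqrt s$ and $|y''|\le Cs^{\eta/2-1}$. We may therefore assume
that $y\to y_\infty$ in $C^1[0,K]$ for every $K$. Similarly
$|\Phi''|\le C/s$ on $(0,K]$. So we may assume that $\Phi$ converges
locally uniformly to a characteristic function $\Phi_\infty$, together
with its derivative for $s>0$.

For every $\delta>0$ there is $K$ such that eventually
\begin{equation}
|\tilde a(s)|\le\delta s\quad\text{and}\quad|\Phi'(s)|\le2\sqrt\delta
\qquad\text{for all }s\ge K.\label{slow}
\end{equation}
Indeed, Lemma~\ref{Lapr} gives $|\tilde a|\le C(1+\ell s)$ in the
low-frequency case. In the high-frequency case we apply it with $Lu$ in
place of $u$, where $L$ is large, and get $|\tilde a|\le C(L+s/L)$. The
bound on $\Phi'$ follows from $|\Phi|\le1$ and $|\Phi''|\le\delta$.

Finally, let $\Lambda_L(s)=L^{-1}(1-|s|/L)_+$. This kernel has a
nonnegative Fourier transform. Hence
\begin{equation}
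|F*\Lambda_L(s)|\le F*\Lambda_L(0)\label{pd}
\end{equation}
whenever $F$ is the Fourier transform of a finite positive measure, or a
dominated limit of such transforms. This covers $\Phi$, $Q$, and $|w|^2$
for the function $w$ of Lemma~\ref{Lft}. In particular,
\begin{equation}
|\Phi(s)|\le\Phi*\Lambda_L(0)+2L\sqrt\delta\qquad\text{for }s\ge K+L.
\label{far}
\end{equation}

\subsection{Low frequencies}

\begin{proposition}\label{Plow}
If $\lambda/\lambda_*\to0$, then eventually $M>1$.
\end{proposition}

\begin{proof}
Suppose that $M\le1$ along the sequence and that $p$ converges. Take
$u=\theta$. By Lemma~\ref{Lapr}, $y_\infty=1-\Phi_\infty$. Let $w$ be the
function of Lemma~\ref{Lft} for $\zeta=1$, so that $(sw')'=iaw$. The
change from $t$ to $s$ shifts $B_0$ by a real number. Thus in the variable
$s$ we still have
\begin{equation}
B_1>0,\qquad -\tfrac\pi2B_1\le\im B_0\le0.\label{signs}
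\end{equation}

{\em Step 1: $y_\infty$ does not vanish identically.} Otherwise
Lemma~\ref{Lg}(b) shows that, for every $K\ge1$, eventually
$-\re a\ge c(1+|a|)$ on $(0,2K]$. Let $\psi$ equal $1$ on $[0,K]$ and
decrease linearly to $0$ at $2K$. Put
\[
X=\int_0^{2K}\psi^2(1+|a|)|w|^2,\qquad Y=\int_0^{2K}|w|^2 .
\]
Equation~(\ref{pd}) for $|w|^2$ gives $Y\le C\int_0^K|w|^2\le CX$, with
$C$ independent of $K$; this is Wiener's argument for positive definite
functions. The function $I=\im(s\bar ww')$ has $I'=\re a\,|w|^2$, and
$I(0+)\le0$ by Eq.~(\ref{signs}). Integrating $-\psi^2I'$ by parts, we get
\[
cX\le4\,Y^{1/2}\Big(\int_K^{2K}\psi^2|w'|^2\Big)^{1/2}.
\]
Multiplying the equation for $w$ by $\min(\psi,s/K)^2\bar w$ and
integrating gives
\[
K\int_K^{2K}\psi^2|w'|^2\le2X+8Y/K .
\]
Together these bounds give $c\le C/\sqrt K$, which is false for large $K$.

{\em Step 2: uniform decay.} By Step~1, $\Phi_\infty*\Lambda_L(0)<1$ for
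some $L$. Equation~(\ref{far}) gives $|\Phi|\le1-c$ on a fixed half-line,
and there $\re\tilde a\ge c$ by Eq.~(\ref{diss}). By Eq.~(\ref{slow}) and
Lemma~\ref{Ldec},
\[
|\Phi|+|\Phi'|\le Cs^{-5},\qquad s\ge1.
\]
Thus $|\Phi_\infty|$ is not periodic, and so $|\Phi_\infty(s)|<1$ for all
$s>0$. By Eq.~(\ref{diss}) and Lemma~\ref{Lapr}, we also have
$\re a\ge1/2$ and $|a|\le C(1+\ell s)$ on a fixed half-line.
Lemma~\ref{Ldec} therefore applies to $\sqrt s\,w$, with uniform
constants.

{\em Step 3: $y_\infty'(0)$ is purely imaginary and nonzero.} By
Eq.~(\ref{diss}), the derivative of $\im(\bar\Phi\Phi')$ is at least
$(1-|\Phi|)|\Phi|^2/s$. This inequality passes to the limit. The limiting
function vanishes at infinity, so $\im\Phi_\infty'(0+)<0$.

For the real part we use an identity of Pohozaev type. The limit of
Eq.~(\ref{scaled}) is $sy_\infty''=i\Psi(y_\infty)$, where
$\Psi(y)=\lim\int_0^yF_\theta$. This function is holomorphic in $|1-y|<1$,
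continuous on the closed disc, and real on $[0,1]$. Multiplying by
$y_\infty'$ and integrating, we find
\[
-\frac12\int_0^\infty(y_\infty')^2\,ds=i\int_0^1\Psi(y)\,dy .
\]
Let $\varrho$ be the density of the law with characteristic function
$\Phi_\infty$. Parseval's formula gives
\[
2\pi\int x^2\varrho(x)\varrho(-x)\,dx=\int_{\mathbb R}(\Phi_\infty')^2ds
=2\re\int_0^\infty(y_\infty')^2ds=0 .
\]
On the other hand, the second derivative of $\Phi_\infty$ on $\mathbb R$
is an integrable function plus the point mass
$-2\re y_\infty'(0)\,\delta_0$. By the Riemann--Lebesgue lemma,
$x^2\varrho(x)\to\pi^{-1}\re y_\infty'(0)$ as $x\to\pm\infty$. Hence
$\re y_\infty'(0)=0$.

{\em Step 4: the contradiction.} Put $\chi=e^{it\lambda}g(\phi)$.
Differentiation of Eq.~(\ref{ode}) shows that $y'$ solves the equation of
$w$ up to a source of order $\ell$:
\[
(sy'')'=iay'-\ell\chi .
\]
The Wronskian $s(wy''-y'w')$ thus has derivative $-\ell\chi w$. It tends
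to $B_1y'(0)$ at $0$. It tends to $0$ at infinity, since $y'$ and $sy''$
are bounded for each member of the sequence. Therefore
\begin{equation}
B_1\,y'(0)=\ell\int_0^\infty\chi w\,ds .\label{ward}
\end{equation}

Divide $w$ by the positive number $|B_0|+|B_1|$. By Steps~2 and~3,
$|y|\ge cs$ on each $(0,K]$. So $a\to\Psi'(y_\infty)$, with the bound
$Cs^{\eta-1}$. By Eq.~(\ref{volt}) and Step~2, $w$ converges in
$L^1(0,\infty)$ to a nonzero, rapidly decaying solution $w_\infty$ of
$(sw')'=i\Psi'(y_\infty)w$. The function $y_\infty'$ is another such
solution, so the two are proportional. Since $y_\infty'$ is bounded at
$0$, we have $B_1\to0$ and $|w_\infty(0)|=1$. The value $w_\infty(0)$ is
real by Eq.~(\ref{signs}). It is nonnegative because
$w*\Lambda_L(0)\ge0$ for all $L$. Thus
$w_\infty=y_\infty'/y_\infty'(0)$.

The function $\chi$ converges to $\chi_\infty(y_\infty)$, where
$\chi_\infty(y)=\lim g(1-\theta y)$ is holomorphic in $|1-y|<1$ and
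positive on $[0,1)$. Equation~(\ref{ward}) and Step~3 now give
\[
\frac{B_1}{\ell}\longrightarrow
\frac1{y_\infty'(0)^2}\int_0^1\chi_\infty(y)\,dy<0 .
\]
This contradicts $B_1>0$.
\end{proof}

\subsection{High frequencies}

\begin{lemma}\label{Lsuff}
For some scales $\varkappa\in(0,1]$, let
$a(s)=\{1-Q(s/\varkappa)\}/\varkappa$ converge pointwise to $a_\infty$,
with $|a|\le C_Ks^{\eta-1}$ on each $(0,K]$. Suppose that $\re a_\infty$
is nonnegative and not almost everywhere zero, and that $\re a\ge0$ on a
fixed half-line $[K_0,\infty)$. Then eventually $M\le1$.
\end{lemma}

\begin{proof}
Otherwise Theorem~\ref{T2} gives $\zeta\in(0,1)$ and $w\ne0$ such that,
with $b=(1-\zeta)/\varkappa$,
\[
(sw')'=i(\zeta a+b)w,\qquad\int_0^\infty(\zeta\re a+b)|w|^2\,ds\le0 .
\]
Suppose first that $b$ stays bounded, and normalize $|B_0|+|B_1|=1$. By
Eq.~(\ref{volt}), $w$ converges to a nonzero solution $w_\infty$, whose
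zeros are isolated. For every $K\ge K_0$ we obtain
\[
\int_0^K(\zeta_\infty\re a_\infty+b_\infty)|w_\infty|^2\le0.
\]
This is false for large $K$, because $\zeta+b\ge1$.

If $b\to\infty$, we use the variable $\tilde s=bs$. The coefficient
becomes $1+O(b^{-\eta}\tilde s^{\eta-1})$ for $\tilde s\le bK_0$, and its
real part is eventually nonnegative for all $\tilde s\ge1$. The same
argument applies.
\end{proof}

\begin{proposition}\label{Phigh}
If $\lambda/\lambda_*\to\infty$, then eventually $M\le1$.
\end{proposition}

\begin{proof}
We may assume that $\lambda$ converges in $[0,\infty]$. If
$\lambda\to\infty$, then $M\to0$ by Lemma~\ref{Lker}.

If the limit is finite and positive, then $\lambda_*\to0$ and so
$p\to p_c$. We may assume that $P$ converges. By Eq.~(\ref{phibound}),
$|Q(t)|\le g'(1-c\min(t,1))$. The right side is $O(t^{\eta-1})$ near $0$,
and its limit is less than $1$ for every $t>0$. Lemma~\ref{Lsuff} applies
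with $\varkappa=1$.

It remains to treat $\lambda\to0$, which is the high-frequency case. We
check the hypotheses of Lemma~\ref{Lsuff} with $\varkappa=\kappa_u$.

For $\gamma\le3$, the limit of Eq.~(\ref{scaled}) is
$sy_\infty''=iy_\infty-s$. Hence $y_\infty+is$ solves Eq.~(\ref{hom}). It
grows at most linearly, by Lemma~\ref{Lapr}, so it vanishes. Thus
$|y|\ge s/2$ on each $(0,K]$. Lemma~\ref{Lg} gives $a\to a_\infty=1$, with
the required bound.

For $\gamma>3$, the limit equation is
$sy_\infty''=iy_\infty^\alpha/\alpha-s$, and
$a\to a_\infty=y_\infty^{\alpha-1}$ uniformly on each $(0,K]$. Since
$\re y_\infty\ge0$, we have $\re a_\infty\ge0$. If $\re a_\infty$ vanished
identically, then $y_\infty$ would be zero (for $\alpha<2$) or purely
imaginary (for $\alpha=2$). The term $-s$ in the equation excludes both.

We must still show that $\re a\ge0$ on a fixed half-line. In both cases
$\tilde a\to a_\infty$, because $\theta/u\to0$. Thus
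$s\Phi_\infty''=ia_\infty\Phi_\infty$. By Eq.~(\ref{slow}),
$\Phi_\infty'\to0$ at infinity. Integrating the derivative of
$\im(\bar\Phi_\infty\Phi_\infty')$, we find
\[
\int_1^\infty\re a_\infty\,|\Phi_\infty|^2\,\frac{ds}s<\infty .
\]
Let $\pi_0$ be the atom at $0$ of the law belonging to $\Phi_\infty$. Then
$\Phi_\infty*\Lambda_L(0)\to\pi_0$ as $L\to\infty$. Applying
Eq.~(\ref{pd}) to $\Phi_\infty-\pi_0$ and using $\Phi'_\infty\to0$, we see
that $\Phi_\infty(s)\to\pi_0$. Next, Eq.~(\ref{pd}) for $Q$ gives
\[
(\re a_\infty)*\Lambda_L(s)\ge(\re a_\infty)*\Lambda_L(0),
\]
and the right side is positive for large $L$. So
$\int_1^\infty\re a_\infty\,ds/s=\infty$, which forces $\pi_0=0$. By
Eq.~(\ref{far}), $|\Phi|$ is then as small as we wish on a fixed
half-line. There $\re a\ge0$, by Eq.~(\ref{diss}).
\end{proof}

\section{Results}

\begin{theorem}\label{T3}
Let the degree distribution satisfy Eq.~(\ref{SF}) and $G'(1)>1$, and let
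the bond strengths have density (\ref{D}). There are constants
$0<c\le C<\infty$, depending only on the degree distribution, such that
the following holds for every $p\in(p_c,1]$, with
$\lambda_*=\kappa^2\theta$. Almost surely on the event that the cluster is
infinite, the spectrum of $\A$ is purely absolutely continuous on
$(0,c\lambda_*)$ and dense pure point on $(C\lambda_*,\infty)$. As
$p\downarrow p_c$,
\begin{equation}
\lambda_*\asymp\begin{cases}
p^{(\gamma-2)/(3-\gamma)},&2<\gamma<3,\\
p\,\exp\{-\langle k\rangle/(c_*p)\},&\gamma=3,\\
(p-p_c)^{(2\gamma-5)/(\gamma-3)},&3<\gamma<4,\\
(p-p_c)^3/|\log(p-p_c)|,&\gamma=4,\\
(p-p_c)^3,&\gamma>4.\end{cases}\label{table}
\end{equation}
\end{theorem}

\begin{proof}
Propositions~\ref{Plow} and~\ref{Phigh} hold for arbitrary sequences
$(p,\lambda,P)$. Hence there are $c$ and $C$ such that every fixed point
has $M>1$ for $\lambda<c\lambda_*$ and $M\le1$ for $\lambda>C\lambda_*$.
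Fixed points exist, so Theorem~\ref{T1} gives the spectral statements.
Equation~(\ref{table}) follows from the estimates of $\theta$ and $\kappa$
in the proof of Lemma~\ref{Lg}.
\end{proof}

Every network covered by Theorem~\ref{T3} thus has a localization
transition, also without dilution. Extended modes appear as soon as an
infinite cluster does. This contrasts with the unweighted adjacency matrix
of a diluted regular tree, for which the two thresholds differ \cite{BO}.

For $\gamma>3$, $\gamma\ne4$, the exponent in Eq.~(\ref{table}) is
$2+\beta$, with $\beta=\max\{1,1/(\gamma-3)\}$. The scale which marks a
crossover of the density of eigenvalues below the threshold \cite{JFB}
therefore marks a change of spectral type above it.

For $\gamma<3$ we have $p_c=0$, and the mean size $1/\kappa$ of the finite
branches stays bounded. The transition occurs at $\lambda\asymp\theta$.
This is the order of the lowest eigenvalue of a vertex with $1/\theta$
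leaves, attached by one bond of unit strength to a fixed support.

\section{Conclusions}

For exponentially distributed bond resistances, the differential equation
that describes the density of eigenvalues of a tree-like network also
determines which modes are localized. The link is the branching process of
nodal domains, whose mean current ratio is read off from
Eq.~(\ref{ratio}). This gives the complete spectral decomposition of the
infinite cluster. Under Eq.~(\ref{SF}) it also gives the position of the
transition, up to constant factors, for all $\gamma>2$.

Three questions remain open. We have not shown that $\mathcal E$ is a
single interval, or that its end points divided by $\lambda_*$ converge as
$p\downarrow p_c$; by Theorem~\ref{T2} this is now a question about two
ordinary differential equations. Our proofs use Eq.~(\ref{D}) in an
essential way, so they do not cover other bond strength distributions.
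Finally, we have not treated individual eigenvectors of finite networks.

\end{document}
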